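# Regression on a Riemannian manifold with non-invertible errors: sharp rates under mixing designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mean integrated squared error in estimating a $C^s$ regression function on a compact $d$-dimensional Riemannian manifold. The design is stationary, with a density bounded above and below. The errors form an independent linear process with regular innovations, whose spectrum is comparable to that of a moving average with unit roots of maximal multiplicity $m\ge1$. Both laws are known. Under the design conditions of Nefzi, Khardani and Yao ($\alpha$-mixing of order $v>2$ and bounded pair densities), the usual rate $n^{-2s/(2s+d)}$ can always be improved to $n^{-2sm/(s+dm)}+n^{-1}$. If the design is geometrically $\rho$-mixing and its pair densities are only bounded in weak $L^q$, $1<q<2$, the second term becomes $n^{-1+(2-q)d/(2s+d)}$. Both bounds are sharp: each is the exact minimax rate for a finitely dependent design with uniform marginal, which we construct.

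**Key words:** Nonparametric regression, Riemannian manifolds, Mixing design, Pair densities, Non-invertible errors, Minimax lower bound

## 1. Introduction

Directions, rotations and similar covariates lie on compact manifolds and are often recorded over time. Pelletier (2005, 2006) built kernel estimators for independent data of this kind. Nefzi, Khardani and Yao, cited below as NKY, study his regression estimator under two conditions on the design $(X_t)$: it is $\alpha$-mixing with $\alpha(k)=O(k^{-v})$, $v>2$, and the densities of the pairs $(X_0,X_k)$ are uniformly bounded. For $C^2$ functions they obtain a mean squared error of order $n^{-4/(4+d)}$, the optimal rate for independent data (Stone, 1982).

Work on correlated errors suggests that a random design allows nothing faster. Under regularity conditions on the error covariance, Yang (2001) showed that the minimax rate is the worse of the independent-data rate and a term due to the errors alone. Kulik and Lorek (2011) observed that the kernel estimator keeps its usual rate under antipersistent errors. For invertible errors, prewhitening improves the constant (Xiao et al., 2003; Linton and Mammen, 2008). Faster rates are known for equispaced designs with antipersistent errors (Beran and Feng, 2002; Caron et al., 2021). There the signal varies slowly in time, so it is concentrated at the frequency where the noise is weak.

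With a random design, the signal $r(X_t)$ is spread over all frequencies. How much of it reaches a zero of the error spectrum depends on the dependence of the design. This paper measures that effect. For smoothness $s$ and a unit root of multiplicity $m$, put

$$\gamma_m=\frac{2sm}{s+dm},\qquad \beta_q=1-\frac{(2-q)d}{2s+d}\quad(1\le q\le2).$$

Thus $\beta_1=2s/(2s+d)$ is the classical exponent, $\beta_2=1$ and $\gamma_m>\beta_1$. We use integrated squared loss, known design and error laws, a design density bounded above and below, and the non-invertible linear errors of assumption **A4**.

We first show that every design satisfying the two conditions of NKY allows the exponent $\min(\gamma_m,1)$, and that some of these designs allow no more. We then weaken the bound on the pair densities. For geometrically $\rho$-mixing designs with pair densities bounded in weak $L^q$, the worst-case exponent is exactly $\min(\gamma_m,\beta_q)$. The size of the pair densities plays no role in the classical rate for such designs, but it decides how much improvement can be guaranteed.

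For example, take the two-dimensional sphere, $s=2$ and $\varepsilon_t=e_t-e_{t-1}$. The rate $n^{-2/3}$ of NKY becomes $n^{-1}$, which is optimal for each of their designs. With weak $L^q$ pair densities, the worst-case rate is $n^{-(1+q)/3}$.

Section 2 gives the framework, the estimator and the assumptions. Section 3 states the lemmas and Section 4 the main results. The proofs are in Section 5.

## 2. Preliminaries and estimators

### 2.1 Theoretical framework

We observe $(X_t,Y_t)$, $1\le t\le n$, where

$$Y_t=r(X_t)+\varepsilon_t .$$

The design $(X_t)_{t\in\mathbb Z}$ is strictly stationary, with values in a smooth, compact, connected $d$-dimensional Riemannian manifold $\mathcal M$ without boundary. Let $\mu$ be the volume measure normalized to mass one, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. We write $f$ for the density of $X_0$ and $f_k$ for that of $(X_0,X_k)$, $k\geq1$.

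The strong mixing and maximal correlation coefficients between $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge k)$ are denoted by $\alpha(k)\le\rho(k)$. The design is *finitely dependent* if they vanish for large $k$.

Fix an integer $s\ge1$ and let $\mathcal R=\{r\in C^s(\mathcal M):|\nabla^jr|\le1,\ 0\le j\le s\}$. For given laws of the design and the errors, the minimax risk is

$$R_n=\inf_{\hat r}\sup_{r\in\mathcal R}\mathbb E\|\hat r-r\|^2 .$$

Throughout, $P$ is a non-constant real polynomial with all its zeros on the unit circle, and $e^{i\omega_0}$ is a zero of maximal multiplicity $m$. The $n\times n$ Toeplitz matrix with symbol $|P(e^{i\omega})|^2$ is denoted by $\Sigma$. Constants $c,C>0$ may depend on $\mathcal M$, $s$ and the two laws, but not on $n$ or $r$. We always take $n$ large.

### 2.2 Geometrical setting

Let $(\phi_i)$ be an orthonormal basis of Laplace eigenfunctions, with eigenvalues $\lambda_i\ge0$. The heat kernel $H_\tau(x,y)=\sum_ie^{-\tau\lambda_i}\phi_i(x)\phi_i(y)$ is nonnegative, integrates to one in $y$, and satisfies $H_\tau(x,x)\le C\tau^{-d/2}$ for $\tau\le1$ (Chavel, 1984).

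For $N\ge1$, let $V_N=\operatorname{span}\{\phi_i:\lambda_i\le N^{2/d}\}$. Its orthogonal projection $\Pi_N$ has kernel $\Lambda_N$. Taking $\tau=N^{-2/d}$ gives

$$\Lambda_N(x,x)\le CN,\qquad \dim V_N\le CN,\qquad \|g\|_\infty^2\le CN\|g\|^2\quad(g\in V_N).\tag{1}$$

Since $\sum_i\lambda_i^s\langle r,\phi_i\rangle^2\le C$ on $\mathcal R$,

$$\|r-\Pi_Nr\|^2\le CN^{-2s/d}\qquad(r\in\mathcal R).\tag{2}$$

### 2.3 The estimator of interest

Put $L=2\lceil n^{s/(s+dm)}\rceil$, so that $L^{-2m}\asymp(n/L)^{-2s/d}\asymp n^{-\gamma_m}$. Let $\chi$ be smooth on $\mathbb R$, positive on $(0,1)$ and zero elsewhere. Of the two vectors $(\chi(2t/L)\cos\omega_0t)_{1\le t\le L/2}$ and $(\chi(2t/L)\sin\omega_0t)_{1\le t\le L/2}$, let $u'$ be the one with the larger norm. The *filter* $u\in\mathbb R^L$ is the concatenation $(u',-u')$, normalized so that

$$\sum_tu_t=0,\qquad\sum_tu_t^2=1,\qquad\max_t|u_t|\le CL^{-1/2}.$$

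A *window of size* $N$ is an interval $t_1+\{1,\dots,2NL\}$. It contains the blocks $t_b+\{1,\dots,L\}$, where $t_b=t_1+2(b-1)L$ and $1\le b\le N$. For a function $g$ and a real sequence $y$, set

$$U_b(g)=\sum_{t=1}^Lu_tg(X_{t_b+t}),\qquad \xi_b=\sum_{t=1}^Lu_t\Lambda_N(\cdot,X_{t_b+t}),\qquad\tilde\xi_b=\xi_b1_{\{\|\xi_b\|^2\le B_1N\}},$$

$$Ty=\frac1N\sum_{b=1}^N\tilde\xi_b\sum_{t=1}^Lu_ty_{t_b+t}.$$

Note that $\langle\xi_b,g\rangle=U_b(g)$ for $g\in V_N$. We omit $b$ for a generic block. Let $G$ be the operator $g\mapsto Tg(X)$ on $V_N$, and let $\Omega=\{\|G\|_{HS}^2\le B_2N\}$.

The first $n_0=\lfloor n/2\rfloor$ observations give an estimator $\hat z$ of $Qr$. Here $Q$ is a deterministic operator that covers the directions the filter may miss. Both are constructed in Lemma 3.4.

For $\vartheta\in(0,1)$, put $N_j=\lfloor(1-\vartheta)\vartheta^jn/(8L)\rfloor$, and let $J$ be the last index with $N_J\ge1$. In the second half of the sample, place windows of sizes $N_J,\dots,N_0$ in this order, each preceded by an unused interval of its own length. They fit because $\sum_j4N_jL\le n/2$. Starting from $r_{J+1}=0$, define

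$$r_j=\operatorname{proj}\Big[r_{j+1}+\eta1_{\Omega_j}T_j\big(Y-r_{j+1}(X)\big)+\eta\,\Pi_{N_j}(\hat z-Qr_{j+1})\Big],\tag{3}$$

where $\operatorname{proj}$ is the projection onto the unit ball of $L^2(\mu)$. Then $r_j\in V_{N_j}$, and the estimator is $r_0$. The constants $B_1,B_2,\eta,\vartheta$ are chosen in the proofs.

Filtering residuals is the idea of Xiao et al. (2003). Correcting them on samples of geometrically increasing size is borrowed from multilevel Monte Carlo approximation (Krieg, 2019).

### 2.4 Assumptions

**A1:** $0<f_-\le f\le f_+<\infty$.

**A2:** $\alpha(k)=O(k^{-v})$ for some $v>2$, and $\sup_k\|f_k\|_\infty<\infty$.

**A3:** $\rho(k)=O(e^{-ck})$, and for some $q\in(1,2)$,
$$\sup_k(\mu\otimes\mu)\{f_k>y\}\le Cy^{-q}\qquad(y>0).$$

**A4:** The errors are independent of the design, and

1. $\varepsilon_t=\sum_{k\in\mathbb Z}a_ke_{t-k}$ with $\sum a_k^2<\infty$, where the $e_t$ are i.i.d., centred, of unit variance, and have a $C^1$ density with finite Fisher information;
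2. their spectral density satisfies $c|P(e^{i\omega})|^2\le S(\omega)\le C|P(e^{i\omega})|^2$.

### 2.5 Comments

- **A2** and **A3** are alternatives. **A2** consists of hypotheses H2 and H6 of NKY. Under **A2** we set $q=2$. Under **A3** we set $B_1=\infty$.
- **A4** covers ARMA errors with regular innovations and a moving average unit root. The innovations may be bounded, for instance with a squared cosine density, so that $Y$ is bounded as in NKY.
- The lower bounds also hold for $\sup_x\mathbb E(\hat r(x)-r(x))^2$, the criterion of Theorem 4.1 in NKY. The upper bounds concern the integrated error.
- The estimator uses the laws of the design and the errors. We do not treat adaptation, and we do not claim that $v>2$ is necessary.

## 3. Auxiliary results

For random vectors in a Hilbert space, write $\operatorname{Cov}(Z,Z')=\mathbb E\langle Z,Z'\rangle-\langle\mathbb EZ,\mathbb EZ'\rangle$. Suppose that $Z$ is a function of $(X_t)_{t\le i}$, that $Z'$ is a function of $(X_t)_{t\ge i+k}$ with $k\geq1$, and that both have norm at most one. Dehling and Philipp (1982) proved that

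$$|\operatorname{Cov}(Z,Z')|\le C\alpha(k),\tag{4}$$

with an absolute constant, whatever the dimension.

In Lemmas 3.1 to 3.4 we assume **A1**, **A4**, and one of **A2** and **A3**.

**Lemma 3.1.** *Under **A2**, for $Z,Z'$ as in (4), $t\le i$ and $t'\ge i+k$,*

$$|\operatorname{Cov}(g(X_t)Z,\,g'(X_{t'})Z')|\le C\sqrt{\alpha(k)}\,\|g\|\|g'\|.\tag{5}$$

*Under either assumption, there is a summable sequence $(\kappa_k)_{k\geq0}$ such that*

$$|\operatorname{Cov}(g(X_0),g'(X_k))|\le\kappa_k\|g\|\|g'\|,\qquad\operatorname{Var}\sum_tc_tg(X_t)\le C\|g\|^2\sum_tc_t^2.\tag{6}$$

*Moreover, $\operatorname{Var}\sum_tu_t\varepsilon_t\le CL^{-2m}$.*

**Lemma 3.2.** *Under **A2**, if $B_1$ is a large enough constant, then for all $N$ and $g\in V_N$,*

$$\mathbb E\big[U(g)^21_{\{\|\xi\|^2>B_1N\}}\big]\le\tfrac14f_-\|g\|^2 .$$

**Lemma 3.3.** *For a window of size $N\le n$ and any bounded $g$,*

$$\mathbb E\|Tg(X)\|^2\le C\big(\|g\|^2+n^{-1-2s}\|g\|_\infty^2\big),\qquad\mathbb E\|T\varepsilon\|^2\le CL^{-2m}.$$

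The next lemma is the source of the exponent $\beta_q$.

**Lemma 3.4.** *There are a deterministic self-adjoint operator $Q=Q_n$ with $0\le Q\le C\,\mathrm{Id}$, and a statistic $\hat z$ of the first $n_0$ observations, such that*

$$\mathbb EU(g)^2+\langle g,Qg\rangle\ge\tfrac12f_-\|g\|^2\quad(g\in L^2(\mu)),\qquad\sup_{r\in\mathcal R}\mathbb E\|\hat z-Qr\|^2\le Cn^{-\beta_q}.$$

The last two lemmas serve the lower bounds.

**Lemma 3.5.** *Assume **A4** and let $0<h\le1$. Let $\psi_1,\dots,\psi_D$ be smooth, with disjoint supports, $\|\psi_i\|^2\ge ch^d$, and $|\nabla^j\psi_i|\le Ch^{-j}$ for $0\le j\le s$. Put $\Phi=(\psi_i(X_t))_{t\le n,\,i\le D}$. Then, for any design,*

$$R_n\ge c'h^d\,\mathbb E\operatorname{tr}\big(\Phi^\top\Sigma^{-1}\Phi+h^{-2s}I\big)^{-1},$$

*where $c'>0$ does not depend on $n$, $h$ or $D$.*

**Lemma 3.6.** *Let $\mathcal C=[-1,1]^d$. There are a smooth function $\psi\not\equiv0$ supported in the interior of $\mathcal C$, an integer $\ell\geq2$, and random points $Z_0,\dots,Z_{\ell-1}$ of $\mathcal C$ such that:*

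1. *the average of the laws of the $Z_i$ is uniform on $\mathcal C$;*
2. *each pair $(Z_i,Z_{i'})$, $i\ne i'$, has a bounded density;*
3. *the polynomial $\sum_i\psi(Z_i)z^i$ is always divisible by $P(z)$.*

## 4. Asymptotic results

We begin with the construction. It yields designs under which many smooth functions produce signals with the same unit roots as the errors.

**Proposition 4.1.** *Assume **A4**. There is $a_*>0$ with the following property. Let $(D_j)_{j\ge1}$ be nonnegative integers with $0<\sum_jD_j2^{-jd}\le a_*$. Then there are disjoint cells $E\subset\mathcal M$, of which $D_j$ have measure $2^{-jd}$, and a stationary finitely dependent design with $f\equiv1$, such that*

$$\sup_kf_k\le C+C\sum_E\frac{1_{E\times E}}{\mu(E)}\tag{7}$$

*and*

$$R_n\ge c\,\sup_j\frac{D_j}{n+2^{j(2s+d)}}.\tag{8}$$

### 4.1 Rate of convergence with bounded pair densities

**Theorem 4.1.** *Under **A1**, **A2** and **A4**,*

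$$cn^{-\gamma_m}\le R_n\le Cn^{-\min(\gamma_m,1)}.$$

*For every error law satisfying **A4**, there is a finitely dependent design satisfying **A2**, with $f\equiv1$, for which $R_n\asymp n^{-\min(\gamma_m,1)}$.*

**Remark 4.1.** The barrier $n^{-1}$ can be due entirely to the dependence of the design. Under **A1** and **A4** with $P(z)=(1-z)^m$, an i.i.d. design has $R_n\asymp n^{-\gamma_m}$, even when $\gamma_m>1$.

### 4.2 Rate of convergence with unbounded pair densities

**Theorem 4.2.** *Under **A1**, **A3** and **A4**,*

$$cn^{-\gamma_m}\le R_n\le Cn^{-\min(\gamma_m,\beta_q)}.$$

*For every $q\in(1,2)$ and every error law satisfying **A4**, there is a finitely dependent design satisfying **A3**, with $f\equiv1$, for which $R_n\asymp n^{-\min(\gamma_m,\beta_q)}$.*

The extremal designs in both theorems do not depend on $n$. Solving $\beta_q\ge\gamma_m$ shows that all designs satisfying **A1** and **A3** allow the rate $n^{-\gamma_m}$ if and only if

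$$q\ge1+\frac{2s^2(2m-1)}{d(s+dm)}.$$

**Corollary 4.1.** *Fix an error law satisfying **A4**. For every $\beta\in(\beta_1,\min(\gamma_m,1)]$, some finitely dependent design with $f\equiv1$ and with pair densities has $R_n\asymp n^{-\beta}$. Another such design has*

$$cn^{-\beta_1}(\log n)^{-2}\le R_n\le Cn^{-\beta_1}.$$

Thus finite dependence and the mere existence of pair densities guarantee no polynomial gain over the classical rate.

## 5. Proofs

We write $\bar g=g-\mathbb Eg(X_0)$. Since $\sum u_t=0$, we have $U(g)=U(\bar g)$.

### 5.1 Proof of Lemma 3.1

The covariance in (5) is bilinear in $(g,g')$. It is bounded by $C\|g\|_1\|g'\|_1$ because the pair densities are bounded, and by $C\alpha(k)\|g\|_\infty\|g'\|_\infty$ by (4). The Riesz–Thorin theorem gives (5). This use of interpolation follows Bradley and Bryc (1985).

Hence (6) holds with $\kappa_0=f_+$ and, for $k\ge1$, with $\kappa_k=C\sqrt{\alpha(k)}$ under **A2** or $\kappa_k=f_+\rho(k)$ under **A3**.

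By **A4**, $S(\omega)\le C|1-e^{i(\omega-\omega_0)}|^{2m}$. With $\Delta$ the difference operator in $t$, Parseval's identity gives

$$\mathbb E\Big|\sum_t\chi(2t/L)e^{-i\omega_0t}\varepsilon_t\Big|^2\le C\sum_t|\Delta^m\chi(2t/L)|^2\le CL^{1-2m}.$$

Since $|u'|^2\ge cL$, the last assertion follows. ∎

### 5.2 Proof of Lemma 3.2

**Probability of truncation.** We have $\|\xi\|^2=\sum_{\phi_i\in V_N}U(\phi_i)^2$, so $\mathbb E\|\xi\|^2\le CN$ by (1) and (6). With $\tau=N^{-2/d}$, we also have

$$\|\xi\|^2\le e\sum_{t,t'}u_tu_{t'}H_\tau(X_t,X_{t'})\le CN+e\sum_{t\ne t'}|u_tu_{t'}|H_\tau(X_t,X_{t'}).$$

The last sum has expectation at most $CL$, since the pair densities are bounded. For large $B_1$, Markov's inequality applied to both bounds gives

$$\mathbb P(\|\xi\|^2>B_1N)\le CB_1^{-1}\min(1,L/N).\tag{9}$$

**Uniform integrability.** We use a telescoping argument in the manner of Rio (1999). Let $\|g\|=1$ and $a=\|g\|_\infty\ge1$. For $A\ge1$, put $y_0=A^2(1+a/\sqrt L)$. Define the convex function $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(y)=\min(1,|y|/y_0)$. Set

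$$x_t=u_t\bar g(X_t),\qquad W_t=\sum_{1\le i\le t}x_i,\qquad\theta_t=\int_0^1\Psi''(W_{t-1}+yx_t)\,dy\in[0,1].$$

By convexity,

$$\Psi(W_t)-\Psi(W_{t-1})\le x_t\Psi'(W_t)=\sum_{i\le t}x_i\theta_ix_t .$$

Let $\delta=\max_i\mathbb E[\bar g(X_i)^2\theta_i]$. For $i\le t$, the quantity $|\mathbb E[\bar g(X_i)\theta_i\bar g(X_t)]|$ is at most $C\kappa_{t-i}$, by (5) when $i<t$. It is also at most $C\sqrt\delta$, by the Cauchy–Schwarz inequality. Since $\sum_i|u_iu_{i+k}|\le1$,

$$\mathbb E\Psi(U(g))\le C\sum_{k\ge0}\min(\kappa_k,\sqrt\delta).\tag{10}$$

To bound $\delta$, take $k=\lceil Aa\rceil$ and use

$$\theta_i\le\Psi''(W_{i-k})+y_0^{-1}\sum_{i-k<j\le i}|x_j|,$$

where terms with nonpositive indices are zero. By (4) and (6),

$$\mathbb E[\bar g(X_i)^2\Psi''(W_{i-k})]\le C/y_0+Ca^2\alpha(k)\le C/A^2 .$$

Next, $\mathbb E[\bar g(X_i)^2|x_j|]$ is at most $C/\sqrt L$ for $j\ne i$, because the pair densities are bounded, and at most $Ca/\sqrt L$ for $j=i$. These terms contribute at most $C(k+a)/(y_0\sqrt L)\le C/A$. Thus $\delta\le C/A$, and the right side of (10) tends to zero as $A\to\infty$, uniformly in $g$ and $L$.

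**Conclusion.** We have $y^2\le8\Psi(y)$ for $|y|\ge2y_0$. For $g\in V_N$, (1) gives $y_0^2\le CA^4(1+N/L)$. By (9),

$$\mathbb E\big[U(g)^21_{\{\|\xi\|^2>B_1N\}}\big]\le8\,\mathbb E\Psi(U(g))+CA^4/B_1 .$$

Choose $A$ large, and then $B_1$. ∎

### 5.3 Proof of Lemma 3.3

Testing against unit vectors of $V_N$ and using (6), we get $\|\mathbb E\tilde\xi U(g)\|\le C\|g\|$ and $\|\mathbb E\tilde\xi\|\le C$. Put

$$\Gamma_k=\operatorname{Cov}\big(\tilde\xi_bU_b(g),\,\tilde\xi_{b+k}U_{b+k}(g)\big).$$

For the first assertion it suffices to prove that $\sum_k|\Gamma_k|\le CN(\|g\|^2+n^{-1-2s}\|g\|_\infty^2)$. Blocks $b$ and $b+k$ are at distance at least $kL$.

**Under A2.** Truncation gives $\Gamma_0\le CN\|g\|^2$. For $k\ge1$, expand both factors $U(g)$ and apply (5):

$$|\Gamma_k|\le CN\Big(\sum_t|u_t|\Big)^2\sqrt{\alpha(kL)}\,\|g\|^2\le CNL^{1-v/2}k^{-v/2}\|g\|^2.$$

This suffices because $v>2$.

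**Under A3.** Here $|\Gamma_k|\le\rho(kL)\Gamma_0$, and

$$\Gamma_0\le\mathbb E\|\xi\|^2U(g)^2=\sum_{t_1,\dots,t_4}u_{t_1}\cdots u_{t_4}\sum_{\phi_i\in V_N}\mathbb E\big[\bar\phi_i(X_{t_1})\bar\phi_i(X_{t_2})\bar g(X_{t_3})\bar g(X_{t_4})\big].$$

There are $O(L^2)$ quadruples whose consecutive gaps, after ordering, are all at most $L^{1/3}$. Each has weight $O(L^{-2})$, and its inner sum is at most $CN\|g\|^2$ in absolute value by (1).

For every other quadruple, factor the expectation across a gap larger than $L^{1/3}$. The total error is at most $CL^2N^2e^{-cL^{1/3}}\|g\|_\infty^2$. This is $O(n^{-1-2s}\|g\|_\infty^2)$, since $L$ grows like a power of $n$. Each factored term is zero or a product of two covariances. By (6), these products contribute at most $C\|g\|^2$ for each $i$, hence $CN\|g\|^2$ in all.

**The errors.** By independence and Lemma 3.1,

$$\mathbb E\|T\varepsilon\|^2\le CL^{-2m}N^{-2}\sum_{b,b'}|\mathbb E\langle\tilde\xi_b,\tilde\xi_{b'}\rangle|.$$

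We have $\|\mathbb E\tilde\xi\|\le C$ and $\mathbb E\|\tilde\xi\|^2\le CN$. For $k\geq1$, $|\operatorname{Cov}(\tilde\xi_b,\tilde\xi_{b+k})|$ is at most $CN\alpha(kL)$ under **A2** and $CN\rho(kL)$ under **A3**. The double sum is therefore $O(N^2)$. ∎

### 5.4 Proof of Lemma 3.4

**The operator.** Square-integrable pair densities define compact operators, a fact also used by Linton and Mammen (2008). We apply it to the truncated densities and control the remainder by a multiplication operator.

Choose $k_0\ge1$ with $2\sum_{k>k_0}\kappa_k\le f_-/4$. Expanding the variance of $U(g)$ gives

$$\mathbb EU(g)^2\ge\tfrac34f_-\|g\|^2-(1+2k_0)\langle f,g\rangle^2-2\sum_{k=1}^{k_0}\Big|\iint f_k\,g\otimes g\Big|.\tag{11}$$

Let $b_n=n^{d/(2s+d)}$. Let $f_k'$ and $f_k''$ be the symmetrizations of $f_k1_{\{f_k\le b_n\}}$ and $f_k1_{\{f_k>b_n\}}$. Their sum has the same quadratic form as $f_k$, and

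$$\iint(f_k')^2\le Cb_n^{2-q},\qquad\iint f_k''\le Cb_n^{1-q}.$$

Under **A3**, this follows by integrating the tail bound. Under **A2**, it holds with $q=2$ because $f_k''=0$ for large $n$.

The operator with kernel $f_k'$ has norm at most $f_+$, by Schur's test. By the Hilbert–Schmidt bound above, at most $Cb_n^{2-q}$ of its eigenvalues exceed $f_-/(8k_0)$ in absolute value. Let $\mathcal W$ be spanned by $f$ and the corresponding eigenfunctions, for all $k\le k_0$. Then $\dim\mathcal W\le Cb_n^{2-q}$ and

$$\Big|\iint f_k'\,g\otimes g\Big|\le f_+\|\Pi_{\mathcal W}g\|^2+\frac{f_-}{8k_0}\|g\|^2 .$$

Put $w(x)=2\sum_{k\le k_0}\int f_k''(x,y)\,d\mu(y)$. Then $0\le w\le2k_0f_+$ and $\int w\,d\mu\le Cb_n^{1-q}$. The inequality $2|g(x)g(y)|\le g(x)^2+g(y)^2$ gives

$$2\sum_{k\le k_0}\Big|\iint f_k''\,g\otimes g\Big|\le\langle g,wg\rangle.$$

By (11), the first assertion holds for $Qg=C_1\Pi_{\mathcal W}g+wg$, with $C_1$ a large constant.

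**The statistic.** For $\varphi\in L^2(\mu)$, let

$$\hat I(\varphi)=\frac1{n_0}\sum_{t\le n_0}\frac{\varphi(X_t)Y_t}{f(X_t)}.$$

It is unbiased for $\langle\varphi,r\rangle$. Its variance is at most $C\|\varphi\|^2/n$, by (6) and because $S$ is bounded. Applying $\hat I$ to an orthonormal basis of $\mathcal W$ gives an estimator $\hat r_{\mathcal W}$ with

$$\mathbb E\|\hat r_{\mathcal W}-\Pi_{\mathcal W}r\|^2\le Cb_n^{2-q}/n.$$

Next take $h=b_n^{-1/d}$ and Pelletier's kernel

$$K_x(y)=\frac{\operatorname{vol}(\mathcal M)}{h^d\theta_x(y)}K\Big(\frac{\operatorname{dist}(x,y)}h\Big),$$

where $\theta_x$ is the volume density. Choose $K$ bounded, possibly signed and supported in $[0,1]$, so that $K(|\cdot|)$ has integral one on $\mathbb R^d$ and vanishing moments of orders $1,\dots,s-1$. Taylor's formula gives

$$\langle K_x,r\rangle=\int K(|y|)\,r(\exp_xhy)\,dy=r(x)+O(h^s).$$

Also $\|K_x\|^2\le Cb_n$. Hence $\tilde r(x)=\hat I(K_x)$ satisfies

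$$\sup_x\mathbb E(\tilde r(x)-r(x))^2\le Cb_n/n=Cn^{-\beta_1}.\tag{12}$$

It follows that $\mathbb E\|w(\tilde r-r)\|^2\le Cb_n^{2-q}/n$. Since $b_n^{2-q}/n=n^{-\beta_q}$, we may take $\hat z=C_1\hat r_{\mathcal W}+w\tilde r$. ∎

### 5.5 Proof of Lemma 3.5

We use the matrix van Trees inequality (Van Trees, 1968; Gill and Levit, 1995). If a regular model has constant Fisher information $\mathcal I$, and the prior has a $C^1$ density on a cube, vanishing on the boundary, with information $\mathcal J$, then $\mathbb E|\hat\theta-\theta|^2\ge\operatorname{tr}(\mathcal I+\mathcal J)^{-1}$.

Let $r_\theta=\sum_i\theta_i\psi_i$, where the $\theta_i$ are independent with density $\delta^{-1}\cos^2(\pi x/2\delta)$ on $[-\delta,\delta]$. Take $\delta$ to be a small multiple of $h^s$. Then $r_\theta\in\mathcal R$ and $\mathcal J=\pi^2\delta^{-2}I$.

Write $(\varepsilon_1,\dots,\varepsilon_n)^\top=\mathcal A\mathbf e+\varepsilon'$, where $\mathbf e$ collects finitely many innovations and $\varepsilon'$ depends on the others. With enough innovations in $\mathbf e$, **A4** gives $\mathcal A\mathcal A^\top\ge c\Sigma$. Put $\Xi=\mathcal A^\top(\mathcal A\mathcal A^\top)^{-1}\Phi$, so that

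$$Y=\mathcal A(\mathbf e+\Xi\theta)+\varepsilon'.$$

Revealing $X$, $\varepsilon'$ and $\mathbf e+\Xi\theta$ can only reduce the risk. Given $(X,\varepsilon')$, this is a location model whose information is a constant multiple of $\Xi^\top\Xi\le C\Phi^\top\Sigma^{-1}\Phi$.

For $\hat\theta_i=\langle\hat r,\psi_i\rangle/\|\psi_i\|^2$ we have $\|\hat r-r_\theta\|^2\ge ch^d|\hat\theta-\theta|^2$. Apply the van Trees inequality conditionally and take expectations. ∎

### 5.6 Proof of Lemma 3.6

Let $z_1,\dots,z_\nu$ be the zeros of $P$, repeated according to multiplicity. Put $k=2^{\nu+2}$, $\ell=k\nu+1$ and

$$A(z)=\prod_{j=1}^\nu\Big(1-\frac1k\sum_{i=1}^k(z/z_j)^i\Big)=\sum_{i=0}^{\ell-1}A_iz^i .$$

This polynomial is real and divisible by $P$, and $A_0=1$. Each of the other $2^\nu-1$ terms in the expanded product is a convolution of sequences with absolute sum one and maximum modulus $1/k$. Hence $|A_i|\le1/4$ for $i\ge1$.

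Define

$$\sum_i\zeta_iz^i=P(z)\sum_{i=1}^{\ell-1-\nu}\sigma_iz^i,$$

where the $\sigma_i$ are i.i.d. with a smooth density whose support is so small that $|\zeta_i|<1/4$. Note that $\zeta_0=0$.

For $1\le i<i'\le\ell-1$, the linear map $\sigma\mapsto(\zeta_i,\zeta_{i'})$ is onto. Indeed, the first and last coefficients of $P$ are nonzero, so the following coordinates give an invertible triangular minor:

- $(\sigma_i,\sigma_{i'})$ if $i'\le\ell-1-\nu$;
- $(\sigma_{i-\nu},\sigma_{i'-\nu})$ if $i>\nu$;
- $(\sigma_i,\sigma_{i'-\nu})$ otherwise, in which case $i'-i>\nu$.

Thus $(\zeta_i,\zeta_{i'})$ has a smooth, compactly supported density.

Choose a smooth $\psi_0$ supported in the interior of $\mathcal C$, with $|\psi_0|\le1$ and $\psi_0(x)=x_1$ on $[-\frac12,\frac12]^d$. Let $Z_0'$ be uniform on $\mathcal C$ and independent of $\sigma$. For $i\ge1$, let $Z_i'$ have first coordinate $A_i\psi_0(Z_0')+\zeta_i$. Draw its other coordinates independently from a smooth density supported in $[-\frac12,\frac12]$. All pairs then have bounded densities, and

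$$\sum_i\psi_0(Z_i')z^i=\psi_0(Z_0')A(z)+\sum_i\zeta_iz^i$$

is divisible by $P$.

The average of the densities of the $Z_i'$ is smooth and strictly positive on $\mathcal C$. Its successive conditional distribution functions, rescaled to $[-1,1]$, define a diffeomorphism $F$ of $\mathcal C$ that carries it to the uniform density (Rosenblatt, 1952). Take $Z_i=F(Z_i')$ and $\psi=\psi_0\circ F^{-1}$. ∎

### 5.7 Proof of Proposition 4.1

**The cells.** Choose a chart in which $\mu$ is Lebesgue measure. One is obtained from any chart by replacing the first coordinate with the integral of the density of $\mu$ along that coordinate. Fix a closed cube of side $2^{-j_0}$ in this chart, and put $a_*=\min(2^{-j_0d},\ell2^{-\ell})$.

Let $a=\sum_jD_j2^{-jd}\le a_*$. Proceeding by decreasing size, choose disjoint open dyadic subcubes, $D_j$ of them of side $2^{-j}$. These are the cells. Let $\iota_E$ be the scaling map from $\mathcal C$ onto the closure of $E$, and let $\psi_E=\psi\circ\iota_E^{-1}$, extended by zero.

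**The design.** Choose $p\in(0,1/2]$ with $\ell p(1-p)^{\ell-1}=a$, and let $(I_t)$ be i.i.d. Bernoulli variables with parameter $p$. Call $\{t,\dots,t+\ell-1\}$ a *run* if $(I_t,\dots,I_{t+\ell-1})=(1,0,\dots,0)$. Runs are disjoint.

Independently for each run, choose a cell $E$ with probability $\mu(E)/a$ and an independent copy of the points of Lemma 3.6, and set $X_{t+i}=\iota_E(Z_i)$. At times outside all runs, draw $X_t$ independently and uniformly from the complement of the cells.

Each $X_t$ is a fixed function of i.i.d. variables with indices within distance $\ell$ of $t$. The design is therefore stationary and finitely dependent. A given time lies in a run with probability $a$, and its position in the run is then uniform. Property 1 gives $f\equiv1$.

Given $(I_t)$, the points $X_0$ and $X_k$ either belong to one run or are independent with bounded densities. Property 2 gives (7).

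**The information.** Fix a cell $E$. It is visited only during runs assigned to it. Let $M_E$ be the number of these runs that meet $\{1,\dots,n\}$, so that $\mathbb EM_E\le Cn\mu(E)$.

Write $P(z)=\sum_kP_kz^k$, and divide the polynomial of each such run by $P$, using property 3. The quotients have bounded coefficients and degree less than $\ell$. Placing them at the starting times of their runs gives a sequence $(W_t)$ with

$$\psi_E(X_t)=\sum_kP_kW_{t-k}\quad(1\le t\le n),\qquad\sum_tW_t^2\le CM_E .$$

For $y\in\mathbb R^n$, extended by zeros,

$$\Big(\sum_ty_t\psi_E(X_t)\Big)^2=\Big(\sum_tW_t\sum_kP_ky_{t+k}\Big)^2\le CM_E\;y^\top\Sigma y .$$

Hence $\mathbb E[\psi_E(X)^\top\Sigma^{-1}\psi_E(X)]\le Cn\mu(E)$.

Apply Lemma 3.5 to the $D_j$ cells of side $h=2^{-j}$. A positive definite matrix $B$ satisfies $\operatorname{tr}B^{-1}\ge\sum_i1/B_{ii}$. With Jensen's inequality, this gives

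$$R_n\ge\frac{c\,h^dD_j}{nh^d+h^{-2s}},$$

which is (8). ∎

### 5.8 Proof of Theorems 4.1 and 4.2

**Contraction on one window.** Consider the random operator

$$\mathcal D=\mathcal D_0-\eta1_\Omega G,\qquad\mathcal D_0=\mathrm{Id}-\eta\Pi_NQ,$$

on $V_N$. For deterministic $g\in V_N$, Lemma 3.3 and (1) give $\mathbb E\|Gg\|^2\le C\|g\|^2$. Therefore $\mathbb E\|G\|_{HS}^2\le CN$ and $\mathbb P(\Omega^c)\le C/B_2$. Lemma 3.4, together with Lemma 3.2 under **A2**, gives

$$\mathbb E\langle g,Gg\rangle+\langle g,Qg\rangle\ge\tfrac14f_-\|g\|^2.$$

Consequently,

$$\mathbb E\|\mathcal Dg\|^2\le\Big(1-2\eta\big(\tfrac14f_--CB_2^{-1/2}\big)+C\eta^2\Big)\|g\|^2\le(1-2c_0)\|g\|^2$$

for some $c_0\in(0,1/2)$, once $B_2$ is large and $\eta$ is small. These constants do not depend on $\vartheta$.

Now let $g\in V_N$ be random, with $\|g\|\le2$. Suppose it depends only on the errors and on the design before the unused interval that precedes the window. We have

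$$\|\mathcal Dg\|^2=\|\mathcal D_0g\|^2+\langle g\otimes g,\ \mathcal D^*\mathcal D-\mathcal D_0^*\mathcal D_0\rangle_{HS}.$$

The last operator depends only on the design in the window. Its Hilbert–Schmidt norm is at most $CN$, by the definition of $\Omega$. Apply (4) conditionally on the errors. Since $N\alpha(2NL)\le C/(NL)$,

$$\mathbb E\|\mathcal Dg\|^2\le(1-2c_0)\,\mathbb E\|g\|^2+\frac C{NL}.\tag{13}$$

**The upper bounds.** Let $\mathcal E_j=\mathbb E\|r-r_j\|^2$. At step $j$, put $N=N_j$, $g=\Pi_Nr-r_{j+1}$ and $r^\perp=r-\Pi_Nr$. Then $\|g\|\le\|r-r_{j+1}\|\le2$. Before the projection in (3), the error equals

$$\mathcal Dg+r^\perp-\eta1_\Omega T\big(r^\perp(X)+\varepsilon\big)-\eta\Pi_N\big(Qr^\perp+\hat z-Qr\big).$$

The projection does not increase the error, because $\|r\|\le1$. By (1), $\|r^\perp\|_\infty^2\le Cn$. Use $\|x+y\|^2\le(1+c_0)\|x\|^2+C\|y\|^2$, together with (2), (13) and Lemmas 3.3 and 3.4. We obtain

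$$\mathcal E_j\le(1-c_0)\mathcal E_{j+1}+C\big(N_j^{-2s/d}+L^{-2m}+n^{-\beta_q}+(N_jL)^{-1}\big).\tag{14}$$

Put $b=\max(1,2s/d)$, and choose $\vartheta$ so close to one that $(1-c_0)\vartheta^{-b}<1$. The last term of (14) is at most $C\vartheta^{-bj}(n^{-\gamma_m}+n^{-\beta_q})$. Since $N_{J+1}=0$, we also have $\mathcal E_{J+1}\le1\le C\vartheta^{-b(J+1)}n^{-\gamma_m}$. Summing the geometric series gives

$$\mathcal E_0\le C(n^{-\gamma_m}+n^{-\beta_q}),$$

uniformly over $\mathcal R$. Since $\beta_2=1$, this proves both upper bounds.

**The lower bound for every design.** Apply Lemma 3.5 to $D\asymp h^{-d}$ disjoint translates of a bump of width $h$ in one chart. Put $F(x)=x/(1+x)$ and $B=h^{2s}\Sigma^{-1/2}\Phi\Phi^\top\Sigma^{-1/2}$. Then

$$\operatorname{tr}(\Phi^\top\Sigma^{-1}\Phi+h^{-2s}I)^{-1}=h^{2s}\big(D-\operatorname{tr}F(B)\big).$$

By (6) and $\sum_i\|\psi_i\|^2\le C$, the matrix $\mathbb E\Phi\Phi^\top$ is at most $CI$ plus a positive semidefinite matrix of rank at most one. The map $B\mapsto\operatorname{tr}F(B)$ is concave and increasing. By interlacing, a rank-one perturbation raises it by at most one. Thus

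$$\mathbb E\operatorname{tr}F(B)\le1+\operatorname{tr}F(Ch^{2s}\Sigma^{-1})\le1+\frac n{2\pi}\int_{-\pi}^\pi\frac{Ch^{2s}\,d\omega}{Ch^{2s}+|P(e^{i\omega})|^2}\le1+Cnh^{s/m}.$$

The middle inequality is Jensen's. Each eigenvalue of $\Sigma$ is the average of $|P|^2$ against the squared modulus of the Fourier transform of its eigenvector, and these weights sum to $n$ at each frequency.

Take $h$ to be a small multiple of $n^{-m/(s+dm)}$. Then $1+Cnh^{s/m}\le D/2$, so $R_n\ge ch^{2s}\ge c'n^{-\gamma_m}$.

**The extremal designs.** For Theorem 4.1, use Proposition 4.1 with a single cell. The pair densities are bounded by (7), and (8) gives $R_n\ge c/n$.

For Theorem 4.2, take $D_j=\lceil2^{jd(2-q)}\rceil$ for $j\ge j_1$, and $D_j=0$ otherwise. Since $q>1$, the total volume is at most $a_*$ when $j_1$ is large. By (7), for large $y$,

$$(\mu\otimes\mu)\{f_k>y\}\le\sum_{j:\,2^{jd}\ge cy}D_j2^{-2jd}\le Cy^{-q}.$$

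So **A3** holds. Choosing $2^j\asymp n^{1/(2s+d)}$ in (8) gives $R_n\ge cn^{-\beta_q}$.

In both cases, the bound $R_n\ge cn^{-\gamma_m}$ and the upper bound complete the proof. ∎

### 5.9 Proof of Corollary 4.1 and Remark 4.1

The first part of the corollary follows from the two theorems, since $\beta_q$ ranges over $(\beta_1,1)$. For the second part, take $D_j=\lceil2^{jd}/j^2\rceil$ for large $j$ in Proposition 4.1. The lower bound is (8) with $2^j\asymp n^{1/(2s+d)}$. The upper bound is (12), whose proof needs only **A1**, **A4** and (6). Finite dependence implies (6).

For Remark 4.1, remove the constants from $V_N$, and run (3) with $Q=0$ and $\hat z=0$. The operator $T$ annihilates constants, so the target is now $r^\circ=r-\int r\,d\mu$. For an i.i.d. design and $g$ orthogonal to the constants,

$$\mathbb EU(g)^2=\operatorname{Var}g(X_0)\ge f_-\|g\|^2.$$

This replaces Lemma 3.4. The last term of (13) vanishes by independence. Hence (14) holds for $r^\circ$ without the terms $n^{-\beta_q}$ and $(N_jL)^{-1}$, and $\mathbb E\|r_0-r^\circ\|^2\le Cn^{-\gamma_m}$.

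Estimate $\int r\,d\mu$ by $\sum_{t\le n_0}c_t(Y_t-r_0(X_t))$, with weights $c_t\propto\chi(t/n_0)$ summing to one. These design points are independent of $r_0$. By Jensen's inequality and the Parseval computation of Section 5.1, the mean squared error is at most $C(n^{-\gamma_m}+n^{-2m-1})\le Cn^{-\gamma_m}$. The matching lower bound is in Theorem 4.1. ∎

## References

Beran, J. and Feng, Y. (2002), 'Local polynomial fitting with long-memory, short-memory and antipersistent errors', *Annals of the Institute of Statistical Mathematics* **54**, 291–311.

Bradley, R. C. and Bryc, W. (1985), 'Multilinear forms and measures of dependence between random variables', *Journal of Multivariate Analysis* **16**, 335–367.

Caron, E., Dedecker, J. and Michel, B. (2021), 'Gaussian linear model selection in a dependent context', arXiv:2005.01058.

Chavel, I. (1984), *Eigenvalues in Riemannian Geometry*, Academic Press.

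Dehling, H. and Philipp, W. (1982), 'Almost sure invariance principles for weakly dependent vector-valued random variables', *Annals of Probability* **10**, 689–701.

Gill, R. D. and Levit, B. Y. (1995), 'Applications of the van Trees inequality: a Bayesian Cramér–Rao bound', *Bernoulli* **1**, 59–79.

Krieg, D. (2019), 'Optimal Monte Carlo methods for $L^2$-approximation', *Constructive Approximation* **49**, 385–403.

Kulik, R. and Lorek, P. (2011), 'Some results on random design regression with long memory errors and predictors', arXiv:1102.4372.

Linton, O. B. and Mammen, E. (2008), 'Nonparametric transformation to white noise', *Journal of Econometrics* **142**, 241–264.

Nefzi, W., Khardani, S. and Yao, A. F., 'Nonparametric regression on Riemannian manifold under α-mixing process', preprint.

Pelletier, B. (2005), 'Kernel density estimation on Riemannian manifolds', *Statistics & Probability Letters* **73**, 297–304.

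Pelletier, B. (2006), 'Non-parametric regression estimation on closed Riemannian manifolds', *Journal of Nonparametric Statistics* **18**, 57–67.

Rio, E. (1999), *Théorie asymptotique des processus aléatoires faiblement dépendants*, Springer.

Rosenblatt, M. (1952), 'Remarks on a multivariate transformation', *Annals of Mathematical Statistics* **23**, 470–472.

Stone, C. J. (1982), 'Optimal global rates of convergence for nonparametric regression', *Annals of Statistics* **10**, 1040–1053.

Van Trees, H. L. (1968), *Detection, Estimation, and Modulation Theory, Part I*, Wiley.

Xiao, Z., Linton, O. B., Carroll, R. J. and Mammen, E. (2003), 'More efficient local polynomial estimation in nonparametric regression with autocorrelated errors', *Journal of the American Statistical Association* **98**, 980–992.

Yang, Y. (2001), 'Nonparametric regression with dependent errors', *Bernoulli* **7**, 633–655.
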